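# Hardness and Smoothed Tractability of Limit Inference in PDGs of Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard semantics of a probabilistic dependency graph (PDG) is the limit of its optimal distributions as the trade-off parameter $\gamma$ tends to $0$. Inference in this semantics was conjectured, and later stated, to take polynomial time at bounded tree-width. We show that estimating one marginal to within $0.2$ is PosSLP-hard on a fixed tree of ten variables with growing domains, and square-root-sum-hard with binary variables and constant tree-width. If infinite confidences are allowed, inference at bounded tree-width is polynomial-time equivalent to comparing the values of two geometric programs exactly. Suppose, however, that the nonzero probabilities on finite-confidence edges are randomly perturbed, even by an exponentially small amount. Then, at bounded tree-width, a polynomial-time algorithm does inference in the perturbed PDG with high probability.

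## 1 Introduction

A PDG [2] may hold conflicting probabilistic beliefs. To extract one distribution from it, one minimizes the conflict and then uses the qualitative structure to break ties. The manuscript *Inference, Dynamics, and Inconsistency in PDGs* [1] asks how to compute this distribution. It conjectures a polynomial-time algorithm at bounded tree-width (Conjecture 3.1), and it suggests three routes: querying an inconsistency oracle, letting $\gamma$ decay, and solving two convex programs in sequence. Richardson, Halpern and De Sa [3] developed the convex-programming approach, and state polynomial bounds both for small $\gamma>0$ and for the limit.

We show that the limit behaves very differently from small positive $\gamma$. Breaking a tie requires knowing that there is one, and ties in a tree-shaped PDG can encode arbitrary exact arithmetic. Read as a worst-case bound on bit operations, the claim of [3] for the limit would put the square-root-sum problem in P. We identify the exact problem that limit inference amounts to, and we prove the conjecture in the sense of smoothed analysis.

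### Outline

Section 2 gives the hardness results and the equivalence with geometric programming. Section 3 asks how small $\gamma$ must be to approximate the limit. In the worst case it must be doubly exponentially small, but after perturbation a singly exponentially small value suffices. Proofs are in Appendix A.

### Notation and PDGs

**Definition 1.1.** A PDG $\mathcal M$ has finitely many finite-valued variables, and edges $X\xrightarrow{L}Y$ between sets of variables. The empty source is written $\mathbb 1$. Each edge carries a conditional distribution (cpd) $p_L(Y|X)$ and weights $\alpha_L\in\mathbb Q_{\ge0}$, $\beta_L\in\mathbb Q_{>0}\cup\{\infty\}$. The *default* weights are $\alpha=0$, $\beta=1$. For a joint distribution $\mu$, put
$$Inc(\mu)=\sum_L\beta_L\,\mathbb E_{x\sim\mu}D\big(\mu(Y|x)\,\|\,p_L(Y|x)\big),\qquad IDef(\mu)=\sum_L\alpha_LH_\mu(Y|X)-H(\mu).$$
The score is $[\![\mathcal M]\!]_\gamma=Inc+\gamma\,IDef$, and its minimum is the inconsistency $\langle\!\langle\mathcal M\rangle\!\rangle_\gamma$. □

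Logarithms are natural. An edge with $\beta=\infty$ is a hard constraint ($\infty\cdot0=0$). We assume that $Inc$ is finite somewhere. Cpds are explicit tables, and are rational except in Section 3.2.

Let $\gamma_0$ be the largest number in $(0,1]$ with $\gamma_0\alpha_L\le\beta_L$ for all $L$. For $0<\gamma\le\gamma_0$, the score is a convex function minus $\gamma H$. By Pinsker's inequality it is $\gamma$-strongly convex in $\ell_1$, so it has a unique minimizer $\mu_\gamma$. Let $P$ be the convex set of minimizers of $Inc$. The *limit semantics* $\mu^*=\lim_{\gamma\to0}\mu_\gamma$ is the unique minimizer of $IDef$ on $P$ [2]. Since $Inc$ is constant on $P$, strong convexity gives
$$\tfrac12\|\mu-\mu^*\|_1^2\le IDef(\mu)-IDef(\mu^*)\qquad(\mu\in P).\tag{1}$$

In a tree decomposition of $\mathcal M$, each edge lies within a cluster. *Limit inference* is the task of computing the cluster marginals of $\mu^*$ to within $\epsilon$. Polynomial time means a number of bit operations polynomial in the input size and $\log(1/\epsilon)$.

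## 2 Limit Inference and Exact Arithmetic

> **Example 1.** Let $X$ and $B$ be bits. One edge asserts $B=1$, and another has $p(B{=}1|X{=}x)=\kappa_x>0$. Both have default weights. Then $\mu^*(X{=}0)$ is $1$, $\frac12$ or $0$ according as $\kappa_0>\kappa_1$, $\kappa_0=\kappa_1$ or $\kappa_0<\kappa_1$.
>
> The two-stage method of [1, §3.1] and [3, Prop. 5] freezes the conditionals of one minimizer of $Inc$ and then minimizes $IDef$. Here, freezing only imposes $B=1$, so the method returns $\frac12$ in all three cases. □

In this example the method is easy to repair: compare $\kappa_0$ with $\kappa_1$. In general, the comparison that is needed is much harder.

### 2.1 Complexity of Inference on Trees

A straight-line program builds an integer from $1$ using $+,-,\times$. We use three problems.

- **PosSLP:** is the output of a given program positive?
- **Circuit-LP:** does $Ax\ge b$ have a real solution, where each entry of $A$ and $b$ is given by a program? This includes PosSLP.
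- **Square-root sum:** is $\sum_i\sqrt{a_i}\ge b$, for positive integers written in binary?

PosSLP captures polynomial time with unit-cost rational arithmetic, and square-root sum reduces to it [4]. Both lie in the counting hierarchy [4, 5], and neither is known to lie in NP.

**Theorem 2.1.** *There is a fixed tree of ten variables with the following property. Every Circuit-LP instance can be converted in polynomial time into a PDG on this tree, with default weights, and a value $\star$ of a variable $W$, such that*
$$\mu^*(W{=}\star)=1\ \text{ if the instance is feasible},\qquad \mu^*(W{=}\star)\le\tfrac12\ \text{ otherwise}.$$

The domains in Theorem 2.1 grow with the instance. Hardness persists for binary variables.

**Theorem 2.2.** *Square-root sum reduces, with the same gap, to limit inference in PDGs with binary variables, constant tree-width, default weights, and probabilities from a fixed finite set.*

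The closest precedents are the PosSLP-hardness results for semidefinite feasibility [7] and recursive Markov chains [6]. From [6] we borrow the idea of carrying each number together with its complement. The new difficulty is that finite confidences give only soft constraints, apart from zeros. Even copying a number exactly needs a gadget.

### 2.2 Inference via Exact Comparison

A *posynomial* is a sum of monomials $c\,x^a$ with rational $c>0$ and a rational exponent vector $a$. For a finite family $F$ of posynomials, let $\mathrm{val}(F)=\inf_{x>0}\max_{f\in F}f(x)$. **GP-Compare** asks whether $\mathrm{val}(F)\le\mathrm{val}(F')$.

**Theorem 2.3.** *Fix $T\ge1$, and allow infinite confidences. Limit inference at tree-width at most $T$ is polynomial-time Turing equivalent to GP-Compare. The reduction from GP-Compare uses one query, on a tree, with error $0.2$.*

For this class, Conjecture 3.1 of [1] therefore holds in the limit semantics if and only if GP-Compare is in P.

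The proof also shows that inference is possible with an oracle that compares inconsistencies at $\gamma=0$ *exactly*. By contrast, at bounded tree-width and $0\le\gamma\le\gamma_0$, polynomially many bits of an inconsistency can be computed in polynomial time (Section A.1). An oracle for those bits does not suffice unless PosSLP is in P.

## 3 Approaching the Quantitative Limit

### 3.1 The Worst Case

For a rational linear program with an entropy penalty, a penalty weight of polynomial bit length already approximates the limit well (see [11]). This fails for PDGs, with no complexity assumption.

**Prop 3.1.** *For each $k\ge1$ there is a PDG of the kind in Theorem 2.2, with $O(k)$ variables, and a variable $X$, such that $\mu^*(X{=}0)=1$ but $\mu_\gamma(X{=}0)<\frac34$ whenever $2^{-2^k}\le\gamma\le1$.*

### 3.2 Perturbed PDGs

We now turn to smoothed analysis [9]. A *context* $r=(L,x)$ is an edge of finite confidence together with a value of its source. Its *entries* are the triples $e=(L,x,y)$ with $p_e:=p_L(y|x)>0$. In each context, one entry is designated as determined by normalization, and the others are *free*.

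**Definition 3.2.** Fix the graph, the domains, the weights, the positions of the zeros, and the cpds of infinite confidence. Let $n$ be the size of these data. A *$\sigma$-perturbed PDG* draws the free entries independently and uniformly from intervals of length $\sigma$. The intervals are arbitrary, except that every entry must be at least $\sigma$ for every outcome. □

Write $K$ for any quantity bounded by $2^{\mathrm{poly}(n,\log(1/\sigma),\log(1/\eta))}$, where $\eta$ is a failure probability and the polynomial is universal. The value of $K$ may change from line to line.

**Theorem 3.3.** *For every $\sigma$-perturbed PDG, of any tree-width, and every $\gamma\in(0,\gamma_0]$, with probability at least $1-\eta$,*
$$\|\mu_\gamma-\mu^*\|_1\le K\gamma^{1/8}.$$

**Corollary 3.3.1.** *At bounded tree-width, an algorithm running in time polynomial in $n$ and $\log\frac1{\sigma\eta\epsilon}$ performs limit inference on a $\sigma$-perturbed PDG with probability at least $1-\eta$. It reads only polynomially many bits of each probability.*

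A common approach to smoothed analysis shows that noise isolates a unique optimum [10]. That is false here. Perturbed cpds remain normalized, so they do not supply a generic linear perturbation of the objective. A lone edge $X\to Y$, for instance, leaves $\mu(X)$ free whatever its cpd is.

The proof separates two kinds of context. Where the optimum differs noticeably from the cpd, an isolation argument fixes the mass of the context. For the other contexts, we show that the remaining freedom costs *exactly* nothing. This uses the fact that $\log(q/p)$ has positive mean under $q$ and negative mean under $p$, unless $q=p$.

## 4 Discussion

Every rational PDG is a possible outcome in Definition 3.2 for some $\sigma$ of polynomial bit length, and an algorithm can supply the noise itself. At bounded tree-width, one can thus answer accurately, with high probability, for *some* PDG exponentially close to a given one. Answering for the given PDG itself is PosSLP-hard. The two answers can be far apart, as in Example 1.

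Our hardness results are relative to open problems of exact arithmetic, and we do not claim NP-hardness. We do not know whether GP-Compare reduces to inference with finite confidences alone. The non-convex regime of large $\gamma$ is not treated here.

## A Proofs and Lemmas

### A.1 Convex Minimization

We use the following consequence of the ellipsoid method.

**Fact A.1** ([12, §4.3]). *Let $\mathcal L$ be a nonempty rational polytope given by inequalities. Let $h$ be convex on $\mathcal L$, with $|h|\le C$ and $|h(x)-h(y)|\le C\|x-y\|^{1/2}$. Given an oracle that evaluates $h$ to any accuracy, one can find a rational $x\in\mathcal L$ with $h(x)\le\min h+\zeta$ in time polynomial in the size of $\mathcal L$ and $\log(C/\zeta)$.*

(Within the affine hull, a truncated epigraph of $h$ is a centered convex body with a weak membership oracle. Optimize over it, and move to a nearby point of $\mathcal L$ by linear programming.)

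At bounded tree-width, let $\mathcal L$ be the polytope of cluster marginals $m$ that agree on overlaps and respect all zeros and hard constraints. It has polynomial size. Each $m\in\mathcal L$ has a unique maximum-entropy extension $\Pr_m$, whose entropy is the sum of the cluster entropies minus the sum of the separator entropies. All other terms of the score depend only on $m$.

Hence $h_\gamma(m):=[\![\mathcal M]\!]_\gamma(\Pr_m)$ is the least score of any extension of $m$, and so is convex for $0\le\gamma\le\gamma_0$. Both $\mu_\gamma$ and $\mu^*$ have the form $\Pr_m$. This is the formulation of [1, 3]. Since $x\log x$ is $\frac12$-Hölder on $[0,1]$, Fact A.1 applies to $h_\gamma$.

### A.2 Hardness Results

**Homogenizing.** Take a Circuit-LP instance with $d$ unknowns and total program length $s$. Its entries have magnitude at most $U=2^{2^s}$. If it is infeasible, Farkas' lemma gives $y\ge0$ with $y^\top A=0$ and $y^\top b=1$. By Cramer's rule, a basic such $y$ has $\|y\|_1\le(d+1)(d+1)!\,U^{d+1}$. Repeated squaring gives a short program for an integer $N$ above this bound. Then $Ax\ge b$ is feasible if and only if
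$$NAx-(Nb-\mathbf 1)x_0>0,\qquad x_0>0$$
is feasible. So it suffices to treat strict homogeneous systems.

**Normalizing.** A *normal circuit* has gates of four kinds: the constant $\frac12$, and $z'z''/2$, $(z'+z'')/4$, $(z'-z'')/4$. Each of the last three is a function $\Gamma(z',z'')$ that is affine in each argument, with $|\Gamma|\le\frac12$ on $[-1,1]^2$.

Represent each integer as a quotient $z/\rho$ of gate values with $\rho>0$. The integer $1$ is the pair $(\frac12,\frac12)$. A product is $(zz'/2,\ \rho\rho'/2)$. A sum or difference is $((z\rho'\pm z'\rho)/8,\ \rho\rho'/8)$. Each takes $O(1)$ gates. Finally, multiply each numerator by the other denominators in its matrix row, which scales that row by a positive number.

The question is now whether $Zt>0$ for some $t$, where the entries $z_{ij}$ of $Z$ are gate values. From here on, $d$ is the number of columns of $Z$.

**A system of inequalities.** All unknowns below are positive, and monomials with coefficient zero are omitted. For each gate $z$, sign $a\in\{\pm1\}$ and color $c\in\mathbb Z/3$, introduce an unknown $u^a_{z,c}$ with *nominal value* $2(1+az)$. For a constant gate, impose
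$$\frac1{u^a_{z,c}}+\Big(1-\frac1{2+a}\Big)\le1.\tag{2}$$
For a gate $z=\Gamma(z',z'')$ and signs $b,b'$, put
$$\xi_{bb'}=\frac{1+a\Gamma(b,b')}2\in\big[\tfrac14,\tfrac34\big],\qquad \pi_{bb'}=\frac{u^b_{z',c+1}\,u^{b'}_{z'',c+2}}{16}.$$
Introduce a further unknown $v=v^a_{z,c}$ with nominal value $2/(1+az)$, and impose
$$\frac1v+\sum_{b,b'}(1-\xi_{bb'})\pi_{bb'}\le1,\qquad \frac1{u^a_{z,c}}+\sum_{b,b'}\big(\xi_{bb'}-\tfrac14\big)\,v\,\pi_{bb'}\le1.\tag{3}$$
For each column $j$ and each row $i$ of $Z$, impose
$$\frac1{y_j^+}+\frac1{y_j^-}\le1,\tag{4}$$
$$\frac1{8d}\sum_j\big(u^+_{z_{ij},0}\,y_j^++u^-_{z_{ij},0}\,y_j^-\big)\le1.\tag{5}$$

**Lemma A.2.** *(a) The system (2)–(5) is feasible. (b) If $Zt>0$ for some $t$, then some solution makes every inequality strict. (c) If a solution makes each left side of (5) at most $1-\theta$, then $Zt\ge d\theta\mathbf 1$ for some $t\in(-1,1)^d$.*

*Proof.* At nominal values, $\pi$ is the law of two independent signs with means $z'$ and $z''$. So $\sum\pi_{bb'}=1$ and $\sum\xi_{bb'}\pi_{bb'}=(1+az)/2$. It follows that (2) and (3) hold with equality. With $y_j^\pm=2/(1\pm t_j)$, (4) is tight too, and the left side of (5) is
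$$\frac1d\sum_j\frac{1-z_{ij}t_j}{1-t_j^2}.\tag{6}$$
Taking $t=0$ proves (a).

For (b), replace $t$ by $\varepsilon t$. Then (6) is $1-\varepsilon(Zt)_i/d+O(\varepsilon^2)<1$ for small $\varepsilon>0$. Now divide each $y_j^\pm$ by $1-\zeta$, and solve (2) and (3), in gate order, as equations with right side $1-\zeta$. The solution is continuous at $\zeta=0$, so (5) stays strict for small $\zeta>0$.

For (c), all coefficients are nonnegative, so by induction every $u$ and $v$ is at least its nominal value. Define $t_j$ by $y_j^+=2/(1+t_j)$. Then (4) gives $|t_j|<1$ and $y_j^-\ge2/(1-t_j)$. So the left side of (5) is at least (6), which is at least $1-(Zt)_i/d$. □

**The PDG.** Call each summand of an inequality a *term*. A term is either a reciprocal or a monomial, possibly constant. Each unknown $s$ occurs exactly once as a reciprocal $1/s$. For a monomial term $w$ with coefficient $c_w$, let $E(w)$ consist of $w$ itself and the terms $1/s$ for the unknowns $s$ in $w$.

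Give color $c\in\{0,1,2\}$ to the inequality containing $1/u^a_{z,c}$, and color $3$ to those containing some $1/v$. Give color $1$ to (4) and color $2$ to (5). Terms inherit these colors. By inspection, the members of each $E(w)$ have distinct colors.

The variables of the PDG are as follows.

- $W$ ranges over the monomial terms and an extra value $\star$, with $E(\star)=\emptyset$ and $c_\star=1$.
- For each of the four colors $j$, $S_j$ ranges over the inequalities of color $j$, and $T_j$ over their terms. Each color also gets a dummy inequality with a single dummy term.
- $B$ is a bit.

The edges, all with default weights, are as follows.

- $W\to T_j$ deterministically selects the member of $E(W)$ of color $j$, or the dummy if there is none.
- $S_j\to T_j$ is uniform on the terms of $S_j$.
- $\mathbb 1\to B$ asserts $B=1$.
- $W\to B$ has $p(1|w)=\kappa c_w\ell_w$. Here $\ell_w$ is the product, over $e\in E(w)$, of the number of terms in the inequality containing $e$. The rational $\kappa>0$ is small enough that every $p(1|w)\le1$.

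This is a fixed tree on ten variables. When $Inc(\mu)$ is finite, $W$ determines every other variable, and the law of $W$ is unrestricted. Summing over the edges gives
$$Inc(\mu)=\log\frac1\kappa+\Phi(\mu),\qquad \Phi(\mu)=-\mathbb E\log c_W-\sum_jH(T_j|S_j).$$

*Proof of Theorem 2.1.* Let $q$ range over assignments of positive numbers to terms that sum to at most $1$ within each inequality. Put
$$\psi_w(q)=\sum_{e\in E(w)}\log q_e-\log c_w,$$
so that $\psi_\star=0$. By Gibbs' inequality, $\Phi(\mu)=\sup_q\mathbb E_\mu\psi_W(q)$. In particular, $\Phi((1-\lambda)\delta_\star+\lambda\mu)=\lambda\Phi(\mu)$. Each $\psi_w$ is concave, so the minimax theorem gives
$$\min_{\mu:\,\mu(\star)=0}\Phi(\mu)=\sup_q\min_{w\ne\star}\psi_w(q).\tag{7}$$

Identify each unknown $s$ with $1/q_{1/s}$. Then $\psi_w(q)\ge\theta$ says that the value of the monomial $w$ is at most $e^{-\theta}q_w$. By Lemma A.2(a), some $q$ has all $\psi_w\ge0$. Hence $\Phi\ge0$, and $P=\{\Phi=0\}$ contains $\delta_\star$.

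If $Zt>0$ is solvable, Lemma A.2(b) makes (7) positive. Then $P=\{\delta_\star\}$.

Otherwise, Lemma A.2(c) makes (7) zero. Then $P$ contains distributions of positive entropy, so its maximum-entropy member $\mu^*$ is not $\delta_\star$. Write $\mu^*=(1-\lambda)\delta_\star+\lambda\mu$ with $\mu(\star)=0$. Then $\Phi(\mu)=0$, so the mixture lies in $P$ for every $\lambda$. Its entropy is $H_2(\lambda)+\lambda H(\mu)$, where $H_2$ is binary entropy. This is largest at $1-\lambda=1/(1+e^{H(\mu)})\le\frac12$. □

**Lemma A.3.** *Suppose each gate reads only from the $O(1)$ gates just before it, and $Z$ is a single column of at most two entries, taken from the last $O(1)$ gates. Then the PDG can be replaced by one of the kind in Theorem 2.2, with $O(1)$ variables per gate. Its distributions of finite $Inc$ again correspond to the laws of $W$, with the same entropy and the same $Inc$ up to a constant. The event $W=\star$ becomes $X_1=0$ for a bit $X_1$.*

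*Proof.* List the monomials $w_1,\dots,w_N$ in gate order, with those of (5) last, and put $w_0=\star$. Encode $W=w_k$ by the bits $X_i=\mathbf 1[k\ge i]$, with constants $X_0=1$ and $X_{N+1}=0$.

For $0\le i\le N$, add a bit $B_i$, an edge asserting $B_i=1$, and an edge $(X_i,X_{i+1})\to B_i$. The last edge gives $B_i=1$ probability $0$ on input $(0,1)$, probability $\kappa c_{w_i}\ell_{w_i}$ on input $(1,0)$, and probability $\kappa$ otherwise. Only valid encodings have finite cost.

For each inequality $R$, let $T_R$ be the member of $E(W)$ in $R$, or a dummy if there is none. The monomials $w$ for which $E(w)$ meets $R$ lie in an interval of length $O(1)$. So a deterministic edge computes $T_R$ from $O(1)$ consecutive bits $X_i$. Add a bit $S_R$ and an edge $S_R\to T_R$, uniform on the terms of $R$ if $S_R=1$ and concentrated on the dummy otherwise. Since $R$ has at most five terms, three bits encode $T_R$.

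Now $Inc=(N+1)\log(1/\kappa)+\Phi$. A sliding window gives constant tree-width. The numbers $c_w$ and $\ell_w$ take finitely many values, so $\kappa$ can be a fixed constant. □

*Proof of Theorem 2.2.* We check that the reduction of [15, 4] needs only $O(1)$ registers. For $m$ radicands, $\sum_i\sqrt{a_i}-b$ is an algebraic integer of degree at most $2^m$. Its conjugates have magnitude at most $M=b+\sum_ia_i$. So it is either zero or at least $M^{-2^m}$ in magnitude.

Newton's iteration $x\leftarrow(x+a_i/x)/2$, started at $a_i$, approaches $\sqrt{a_i}$ from above. After polynomially many steps for each $i$, the total error is below $M^{-2^m}$. The sum of the approximations is then at least $b$ exactly when $\sum_i\sqrt{a_i}\ge b$.

Process the radicands one at a time. Build each integer by Horner's rule, and store each fraction as a numerator and a positive denominator. This uses $O(1)$ registers. Output the numerator of the sum, minus $b$ times its denominator, plus $1$. The output is positive exactly on yes-instances.

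Convert the program to a normal circuit. At each step, recopy every register $(z,\rho)$ as $((z+z)/4,(\rho+\rho)/4)$, and create constants afresh. Take $Z=(z,\frac12)^\top$, where $z$ is the numerator gate of the output. Then $Zt>0$ is solvable exactly when $z>0$. Apply Lemma A.3 and the proof of Theorem 2.1. □

*Proof of Prop 3.1.* Let $z_0=\frac12$ and $z_{i+1}=z_i^2/2$, so that $z_k=2\cdot4^{-2^k}$. Apply Lemma A.3 to $Z=(z_k)$. As $z_k>0$, we have $\mu^*(\star)=1$.

If $\psi_w(q)\ge\theta>0$ for all $w\ne\star$, then Lemma A.2(c) gives $z_k\ge1-e^{-\theta}$. So $\theta\le2z_k\le2^{-2^k}\le\gamma$. By (7),
$$c:=\min_{\mu(\star)=0}\big[\Phi(\mu)-\gamma H(\mu)\big]\le\gamma.$$
The mass $\lambda=\mu_\gamma(W\ne\star)$ minimizes $\lambda c-\gamma H_2(\lambda)$. Hence $\lambda=1/(1+e^{c/\gamma})\ge1/(1+e)>\frac14$. □

### A.3 Geometric Programming

Let $I$ range over the monomials $c_ix^{a_i}$ of $F$, and let $G$ be the posynomial containing $I$. Geometric programming duality [8] says that
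$$\log\mathrm{val}(F)=\max\big\{H(I|G)+\mathbb E\log c_I\ :\ \mathbb E\,a_I=0\big\},\tag{8}$$
where the maximum is over laws of $I$, and $\max\emptyset=-\infty$. To see this, write $\log\max_f f(e^y)$ as the maximum of $H(I|G)+\mathbb E\log c_I+y\cdot\mathbb E a_I$ over all laws, and apply the minimax theorem.

*Proof of Theorem 2.3.*

**From GP-Compare to inference.** By (8), linear programming detects whether either value is zero, so assume neither is. Give $F$ and $F'$ disjoint unknowns, $d$ in total. Let $I$ range over all $m$ monomials of both families. Let $\ell_i$ be the number of monomials in the posynomial containing $i$. Scale all coefficients by a common factor so that $c_i\ell_i\le1$. Use the following edges, with default weights unless stated otherwise.

- $G\to I$ is uniform on the monomials of $G$.
- $I\to B$ has $p(1|i)=c_i\ell_i$, and $\mathbb 1\to B$ asserts $B=1$.
- $I\to J$, with $J\in\{0,\dots,d\}$, has $p(j|i)=\frac1{d+1}+\theta a_{ij}$ for $j\ge1$, for a small rational $\theta>0$. The edge $\mathbb 1\to J$ is uniform. Both have $\beta=\infty$, so together they impose $\mathbb Ea_I=0$.
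- $I\to Y$ is constant on monomials of $F$, and uniform on $m(d+1)$ values on monomials of $F'$.

The graph is a star. The last edge can always be satisfied at no cost, and the rest of $Inc$ is $-H(I|G)-\mathbb E\log c_I$. Since the unknowns are disjoint, conditioning on the family of $I$ preserves the hard constraints, and $Inc$ is the weighted average of its two conditional values.

By (8), $\mu^*(I\in F')$ is therefore $0$ if $\mathrm{val}(F)>\mathrm{val}(F')$, and $1$ if $\mathrm{val}(F)<\mathrm{val}(F')$. In a tie, $P$ consists of all mixtures of minimizers from the two sides. Those on the $F$ side have entropy at most $\log(m(d+1))$, and those on the $F'$ side have at least that much. So $\mu^*(I\in F')\ge\frac12$.

**From inference to GP-Compare.** Let $\bar P\subseteq\mathcal L$ be the set of minimizers of $Inc$. We first show how to test whether $\bar P$ meets a rational box $Q$.

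Write $\mathcal L\cap Q$ as a bounded polytope $\{x\ge0:Ex=b\}$, with a separate coordinate for the probability of each entry (Section 3.2). Multiply each entry coordinate by the confidence of its edge. Divide all coordinates by a large integer $M$, and add a slack coordinate that makes their sum $1$. The result is a probability vector $\nu$. Using $\sum_i\nu_i=1$, write its constraints as $\sum_i\nu_ia_i=0$.

Let $F_Q$ contain the posynomial $\sum_{e\in r}p_ex^{a_e}$ for each context $r$, and the single monomial $x^{a_i}$ for each other coordinate. By (8),
$$\min_{\mathcal L\cap Q}Inc=-M\log\mathrm{val}(F_Q).$$
Do the same for $\mathcal L$, with the same $M$. One call to GP-Compare then decides whether $Q$ meets $\bar P$.

Binary search now evaluates the convex function $\mathrm{dist}_\infty(m,\bar P)$ to any accuracy. Use Fact A.1 to find a $\zeta$-minimizer $m$ of
$$h_{\gamma_0}(m)+\Lambda\,\mathrm{dist}_\infty(m,\bar P),$$
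with $\zeta\le1$. Let $m^*$ be the cluster marginals of $\mu^*$, and let $C$ be the constant of Fact A.1 for $h_{\gamma_0}$. Comparing with $m^*$ shows that $m$ is within $\Delta=(2C+1)/\Lambda$ of some $m'\in\bar P$, and that
$$h_{\gamma_0}(m')\le h_{\gamma_0}(m^*)+\zeta+C\sqrt\Delta.$$
By (1), values of $\Lambda$ and $\zeta$ of polynomial bit length put $m$ within $\epsilon$ of $m^*$. □

### A.4 Perturbation Results

**Lemma A.4.** *Fix $\delta>0$. With probability at least $1-\eta$, every $\mu$ with $Inc(\mu)\le\min Inc+\delta$ lies within $\ell_1$-distance $K\sqrt\delta$ of $P$.*

*Proof.* We may assume $\sqrt\delta\le\sigma/2$, since otherwise the claim is trivial. Let $\Omega$ be the set of joint settings not excluded by a zero of some cpd, so $|\Omega|\le K$. For $\nu\in\mathbb R^\Omega$, let $\nu_e$ be the mass of the entry $e$, and put $\nu_r=\sum_{e\in r}\nu_e$.

$Inc$ is finite exactly on $\mathcal D=\{\mu\ge0:A\mu=b\}$. Here the fixed integer system $A\mu=b$ expresses total mass one and the hard constraints. On $\mathcal D$,
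$$Inc(\mu)=\sum_r\beta_r\sum_{e\in r}\mu_e\log\frac{\mu_e}{p_e\mu_r}.$$

**Step 1: minors are stable.** Let $u$ assign a probability vector to each context. Let $N(u)$ be the matrix with columns indexed by $\Omega$ and the following rows:

- the rows of $A$;
- all the functionals $\nu\mapsto\nu_e$ and $\nu\mapsto\nu_r$;
- the functional $\nu\mapsto\nu_e-u_e\nu_r$, for each free entry $e$, where $r$ is its context.

It has $O(n)$ rows, and hence at most $K$ minors. Each minor is an integer polynomial in the free coordinates of $u$, with coefficients at most $K$ in magnitude. It is multi-affine, because each coordinate occurs in only one row.

If $Q\not\equiv0$ is a multi-affine integer polynomial in $k$ free entries, and $0<\theta\le1$, then
$$\Pr\big(|Q(p)|<\theta^k\big)\le2k\theta/\sigma.$$
This follows by induction, writing $Q=p_kQ_1+Q_0$. When $|Q_1|\ge\theta^{k-1}$, the event confines $p_k$ to an interval of length at most $2\theta$. If $Q_1\equiv0$, apply the hypothesis to $Q_0$ instead.

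By a union bound, with probability at least $1-\eta/2$, each minor that is not identically zero has magnitude at least $1/K$ at $p$. The minors are $K$-Lipschitz. So there is $\tau\in[1/K,\sigma/2]$ for which the following holds.

> $(*)$ On $\mathcal U=\{u:\|u-p\|_\infty\le\tau\}$, each minor of $N(u)$ either vanishes identically, or has constant sign and magnitude in $[1/K,K]$.

**Step 2: deviations from $p$ are nearly determined.** Fix a free entry $e$, and let $e'$ be the dependent entry of its context $r$. Vary $t=p_e$, holding the other free entries fixed. Let $t$ range over its interval, enlarged by $h=\sqrt\delta$ at each end.

For every $\mu\in\mathcal D$, the first two $t$-derivatives of $Inc(\mu)$ are bounded in magnitude by a common $C\le K$. The first derivative is
$$\partial(\mu)=\beta_r\big(\mu_{e'}/p_{e'}-\mu_e/p_e\big).$$
So $V(t)=\min_{\mathcal D}Inc$ is $C$-Lipschitz, and $V(t)-Ct^2/2$ is concave. Consequently
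$$\Delta(t):=2V(t)-V(t+h)-V(t-h)+Ch^2\ge0.$$
Integrate over the original interval. The terms in $V$ cancel except near the two ends, so $\int\Delta\le2Ch^2+\sigma Ch^2$. By Markov's inequality and a union bound, with probability at least $1-\eta/2$ we have $\Delta(p_e)\le K\delta$ for every free $e$.

If $\mu$ and $\mu'$ are both $\delta$-minimizers of $Inc$, then
$$V(t+h)\le V(t)+\delta+h\,\partial(\mu)+\tfrac12Ch^2,\qquad V(t-h)\le V(t)+\delta-h\,\partial(\mu')+\tfrac12Ch^2.$$
Adding these gives $h(\partial(\mu')-\partial(\mu))\le\Delta+2\delta$. By symmetry, $|\partial(\mu)-\partial(\mu')|\le K\sqrt\delta$.

From now on assume both good events. Fix a $\delta$-minimizer $\mu$, and put $\omega=\mu-\mu^*$. Within a context, the ratios $\omega_e/p_e$ differ by at most $K\sqrt\delta$, and $\omega_r$ is their $p$-average. Hence
$$|\omega_e-p_e\omega_r|\le K\sqrt\delta\qquad\text{for all }r\text{ and }e\in r.\tag{9}$$

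**Step 3: a dual optimum.** Let $q$ assign a positive probability vector to each context. Put $g_e=\beta_r\log(q_e/p_e)$ and $g(\nu)=\sum_eg_e\nu_e$. For every $\nu\in\mathcal D$,
$$Inc(\nu)=g(\nu)+\sum_r\beta_r\sum_{e\in r}\nu_e\log\frac{\nu_e}{q_e\nu_r}.\tag{10}$$
Thus $Inc=\sup_qg$, and the minimax theorem gives $\sup_q\min_{\mathcal D}g=\min Inc$.

Let $q$ now be a limit point of a maximizing sequence. All the $g_e$ are bounded above, so $q_e=0$ is possible only if $\nu_e$ vanishes throughout $\mathcal D$. Set $g_e=0$ for such entries. Then (10) still holds, and $\min_{\mathcal D}g=\min Inc$.

Each inner sum in (10) is nonnegative. It follows that $\mu^*$ minimizes $g$ on $\mathcal D$, and that $\mu^*_e=q_e\mu^*_r$. Applying (10) to $\mu$ and using Pinsker's inequality, we also get
$$|\omega_e-q_e\omega_r|\le K\sqrt\delta.\tag{11}$$

**Step 4: rounding.** Write $p_r$ and $q_r$ for the probability vectors in context $r$. Call $r$ *strained* if $\|q_r-p_r\|_\infty>\tau$, and *relaxed* otherwise. In a relaxed context, $q_r$ is positive. In a strained context, subtracting (11) from (9) gives $|\omega_r|\le K\sqrt\delta$, and therefore $|\omega_e|\le K\sqrt\delta$ for all its entries.

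Let $B(u)$ be the submatrix of $N(u)$ with the following rows:

- the rows of $A$;
- $\nu_e$, for the entries of strained contexts;
- $\nu_e-u_e\nu_r$, for the free entries of relaxed contexts.

Let $\bar q\in\mathcal U$ equal $q$ on relaxed contexts and $p$ on strained ones. We have shown that $\|B(\bar q)\omega\|_\infty\le K\sqrt\delta$.

We use Hoffman's bound in the form of [13, Theorem 10.5]. Suppose $M$ has $k$ columns, and the inverses of its nonsingular submatrices have entries of magnitude at most $\lambda$. If $Mx\le b'$, and $My\le b''$ is solvable, then it has a solution with $\|x-y\|_\infty\le k\lambda\|b'-b''\|_\infty$.

Apply this to the matrix stacking $B(\bar q)$, $-B(\bar q)$ and $-I$. By $(*)$ and Cramer's rule, $\lambda\le K$. We obtain $\mu'\ge0$ with
$$B(\bar q)\mu'=B(\bar q)\mu^*,\qquad\|\mu-\mu'\|_1\le K\sqrt\delta.$$

**Step 5: the rounded point is exactly optimal.** We have $\mu'\in\mathcal D$, and $\mu'_e=q_e\mu'_r$ in every context. By (10), it remains to prove that $g(\mu'-\mu^*)=0$.

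Every vector in a subspace is a sum of minimal-support vectors of that subspace whose nonzero coordinates agree with it in sign [14]. Apply this to $\mu'-\mu^*\in\ker B(\bar q)$. It then suffices to show that $g(\nu)=0$ for each minimal-support $\nu\in\ker B(\bar q)$ that is nonnegative outside the support of $\mu^*$.

Let the support of $\nu$ have size $k+1$. The corresponding columns of $B(\bar q)$ have rank $k$. Choose $k$ rows that are independent on these columns. Let $\nu(u)$ be the vector of signed $k\times k$ minors of the resulting $k\times(k+1)$ submatrix of $B(u)$, extended by zeros. Choose its overall sign so that $\nu(\bar q)$ is a positive multiple of $\nu$.

Applying any row of $N(u)$ to $\nu(u)$ gives either zero identically or, up to sign, a minor of $N(u)$. So $(*)$ implies that, for **every** $u\in\mathcal U$:

- $B(u)\nu(u)=0$;
- $\nu(u)$ has the same sign pattern as $\nu$;
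- each $\nu(u)_r$ has the same sign as $\nu_r$, including sign zero.

By the first two properties, $\mu^*+\varepsilon\nu(u)\in\mathcal D$ for small $\varepsilon>0$. Since $\mu^*$ minimizes $g$,
$$0\le g(\nu(u))=\sum_{r\text{ relaxed}}\nu(u)_r\sum_{e\in r}u_eg_e.\tag{12}$$

Choose $u_r=p_r$ where $\nu_r>0$, and $u_r=\bar q_r$ elsewhere. This $u$ lies in $\mathcal U$. The inner sum in (12) equals $-\beta_rD(p_r\|q_r)$ in the first case, and $\beta_rD(q_r\|p_r)$ in the second. So every summand of (12) is nonpositive, and all of them must vanish. Hence $q_r=p_r$ for every relaxed $r$ with $\nu_r\ne0$, and
$$g(\nu)=\sum_{r\text{ relaxed}}\nu_r\,\beta_rD(q_r\|p_r)=0.$$
Thus $\mu'\in P$. □

*Proof of Theorem 3.3.* We have $|IDef|\le K$. Comparing the scores of $\mu_\gamma$ and $\mu^*$ gives
$$Inc(\mu_\gamma)\le\min Inc+K\gamma,\qquad IDef(\mu_\gamma)\le IDef(\mu^*).$$
The bound $K\gamma$ does not depend on the random cpds, so Lemma A.4 applies with $\delta=K\gamma$. With probability at least $1-\eta$, some $\mu'\in P$ is within $K\gamma^{1/2}$ of $\mu_\gamma$.

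Since $IDef$ is $\frac12$-Hölder with constant $K$, we get $IDef(\mu')\le IDef(\mu^*)+K\gamma^{1/4}$. By (1), $\|\mu'-\mu^*\|_1\le K\gamma^{1/8}$. The triangle inequality completes the proof. □

*Proof of Corollary 3.3.1.* Take $\gamma=\min\{\gamma_0,(\epsilon/2K)^8\}$, which has polynomial bit length. Use Fact A.1 to minimize $h_\gamma$ to within $\gamma\epsilon^2/8$. All entries are at least $\sigma$, so polynomially many of their bits suffice for each evaluation. By strong convexity, the output $m$ satisfies $\|\Pr_m-\mu_\gamma\|_1\le\epsilon/2$. By Theorem 3.3, $\|\mu_\gamma-\mu^*\|_1\le\epsilon/2$ with probability at least $1-\eta$. □

## References

[1] *Inference, Dynamics, and Inconsistency in PDGs.* Manuscript.

[2] O. Richardson and J. Y. Halpern. Probabilistic dependency graphs. *AAAI*, 2021.

[3] O. E. Richardson, J. Y. Halpern and C. De Sa. Inference for probabilistic dependency graphs. *UAI*, 2023. arXiv:2311.05580.

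[4] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.*, 2009.

[5] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[6] K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM*, 2009.

[7] S. Tarasov and M. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 2008.

[8] R. Duffin, E. Peterson and C. Zener. *Geometric Programming.* Wiley, 1967.

[9] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

[10] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[11] J. Weed. An explicit analysis of the entropic penalty in linear programming. *COLT*, 2018.

[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

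[13] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[14] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

[15] P. Tiwari. A problem that is easier to solve on the unit-cost algebraic RAM. *J. Complexity*, 1992.
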